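# A Short Proof of Soundness and Completeness for Covering Translations of Deterministic Conformant Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformant planning asks for one action sequence that reaches a goal from every possible initial state. Palacios and Geffner (2009) showed that a consistent conformant problem with deterministic actions, an initial situation in prime implicate form, and bounded *conformant width* has a sound and complete translation into classical planning that is computable in polynomial time. Their proof pairs each assumption tracked by the translation with a critical initial state, compares the two executions, and depends on the consistency of the translated problem. We prove the same result, and the general theorem on covering translations behind it, without these steps. Regressing a literal through a plan yields a set of clauses over the literals relevant to it. The conformant problem evaluates these clauses on the initial states, and the translation evaluates the same clauses on the assumptions. Completeness then follows by subsumption.

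## 1. Introduction

In conformant planning, an agent must reach a goal without knowing its initial state and without making observations (Smith & Weld, 1998). The problem can be solved by searching over sets of states (Bonet & Geffner, 2000). When actions are deterministic, it can also be translated into a classical planning problem, as shown by Palacios and Geffner (2009), whose article we cite as PG. Their translation $K_{T,M}$ records what is known under each of several assumptions about the initial state, called tags, and reasons by cases through actions called merges.

The main result of PG has three parts. Valid translations are sound (PG Theorem 7). If the initial situation is in prime implicate form, covering translations are complete (PG Theorem 15). Under the same condition and for fixed $i$, the translation $K_i$ is polynomial, and it is complete for problems of width at most $i$ (PG Theorem 24). All three concern consistent problems with deterministic actions.

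The completeness proof in PG shows first that each tag of a covering merge has a critical initial state, which makes no relevant literal true beyond those that the tag implies. One induction then transfers literals from the execution in that state to the execution under the tag, and another handles preconditions. The argument requires the translated problem to be consistent, and a separate appendix is devoted to this through a case analysis of mutexes.

In this work we prove all three parts by a shorter route. Whether a literal $L$ holds after an action sequence is expressed by a set of clauses over the literals relevant to $L$. These clauses can be evaluated on any set of literals, be it a state or the consequences of a tag. If the sequence achieves $L$ with certainty, the initial situation entails each clause, so each clause includes a prime implicate or a tautology. A covering tag satisfies those by definition, and hence the translation derives $L$ under the tag. No critical state is constructed, and the consistency of the translation is neither assumed nor derived.

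We begin with conformant problems (Section 2) and the translation scheme (Section 3), and then turn to completeness and width (Section 4). Related work (Section 5) and a summary (Section 6) follow. Appendix A contains the proofs, which use no result of PG. Appendix B shows that our convention for conflicting effects in the translation is immaterial.

## 2. The Conformant Problem $P$

We use the language of PG, with states and clauses written as sets of literals.

### 2.1 Syntax

A conformant problem $P=\langle F,I,O,G\rangle$ has fluents $F$, a set of clauses $I$ describing the initial situation, actions $O$, and a set of goal literals $G$. An action $a$ has a set of precondition literals $Pre(a)$ and rules $a:C\to L$, whose body $C$ is a set of literals and whose head $L$ is a literal. We write $\neg L$ for the complement of $L$, and $\neg C$ for $\{\neg L\mid L\in C\}$. A set of literals $X$ *meets* a set of literals $c$ if $X\cap c\neq\emptyset$.

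### 2.2 Semantics

A *state* contains exactly one of $p$ and $\neg p$ for each fluent $p$. It satisfies a clause iff it meets it, and it is a *possible initial state* if it meets every clause of $I$. An action $a$ is applicable in a state $s$ if $Pre(a)\subseteq s$, and a rule *fires* in $s$ if its body is included in $s$. The action makes the heads of its fired rules true and leaves the other fluents unchanged. A *conformant plan* is an action sequence that, from every possible initial state, is executable and ends in a state including $G$.

We assume throughout that $P$ is *consistent*: $I$ is satisfiable, and no applicable action fires rules with complementary heads in a reachable state. The consistency condition of PG implies this one. Two literals are *mutex* if no reachable state contains both.

It is useful to let actions operate on arbitrary sets of literals.

**Definition 1** (Progression). For an action $a$ and a set of literals $X$, the set $a(X)$ contains $L$ iff

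$$
\bigvee_{a:\,C\to L}\big(C\subseteq X\big)\quad\vee\quad\Big(L\in X\ \wedge\bigwedge_{a:\,C\to\neg L}\big(X\text{ meets }\neg C\big)\Big). \tag{1}
$$

For $\pi=a_1,\dots,a_k$, let $\pi(X)=a_k(\cdots a_1(X)\cdots)$. Preconditions are ignored in this definition.

This is the update of the 0-approximation (Baral & Son, 1997). It is *monotone*: $X\subseteq Y$ implies $a(X)\subseteq a(Y)$. Also, a state meets $\neg C$ exactly when it does not include $C$. So if $\pi$ is executable from a possible initial state $s$, then $\pi(s)$ is the state that it reaches.

## 3. The Translation Scheme $K_{T,M}$

A *tag* $t$ is a set of literals, and its *closure* is $t^*=\{L\mid I,t\models L\}$. A possible initial state that includes $t$ thus includes $t^*$. A *merge* is a non-empty set of tags. A translation is determined by a set $T$ of tags that contains $\emptyset$, and a set $M$ of pairs $(m,L)$, where $m\subseteq T$ is called a merge *for* the literal $L$. The translation is *valid* if every tag is consistent with $I$ and every possible initial state includes some tag of each merge.

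**Definition 2** (Translation $K_{T,M}$; PG Definition 4). The classical problem $K_{T,M}(P)$ has a fluent $KL/t$ for each literal $L$ and tag $t\in T$, with $KL/\emptyset$ written $KL$.

- Initially, $KL/t$ is true iff $L\in t^*$.
- The goal is $\{KL\mid L\in G\}$.
- Each $a\in O$ has the preconditions $KL$ for $L\in Pre(a)$. For each rule $a:C\to L$ and each $t\in T$, it has a *support* rule and a *cancellation* rule:
$$\bigwedge_{L'\in C}KL'/t\ \to\ KL/t,\qquad\qquad \bigwedge_{L'\in C}\neg K\neg L'/t\ \to\ \neg K\neg L/t .$$
- Each $(m,L)\in M$ gives a *merge action* $a_{m,L}$ with no precondition and the rule $\bigwedge_{t\in m}KL/t\to KL$. This rule may have extra heads $K\neg L'$ for literals $L'$ mutex with $L$.

PG take the extra heads from a polynomial mutex test. Any such test will do here, as will having no extra heads.

If an action of the translation both adds and deletes a fluent, we let the add prevail, as is usual in STRIPS. PG prove their theorems under the assumption that such conflicts do not occur, so their setting is a special case.

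We describe a state of the translation by the sets

$$X_t=\{L\mid KL/t\text{ is true}\},\qquad t\in T.$$

**Proposition 3** (Dynamics). *Initially $X_t=t^*$. An action $a\in O$ requires $Pre(a)\subseteq X_\emptyset$ and replaces each $X_t$ by $a(X_t)$. A merge action $a_{m,L}$ fires iff $L\in X_t$ for all $t\in m$. It then adds $L$ and the literals of its extra heads to $X_\emptyset$, and changes nothing else.*

A translation is *sound* if removing the merge actions from any of its classical plans leaves a conformant plan for $P$. It is *complete* if every conformant plan for $P$ arises in this way.

**Theorem 4** (Soundness). *A valid translation of a consistent problem $P$ is sound.*

The reason is monotonicity: if the actual initial state includes $t$, then $X_t$ starts inside the actual state and stays there.

## 4. Complete Translations

From now on, $I$ is in *prime implicate (PI) form*: it consists of all the inclusion-minimal non-tautological clauses that it entails (Marquis, 2000). Consequently,

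$$
I\models c\quad\text{iff}\quad c\text{ includes a clause of }I\text{ or a pair }\{p,\neg p\}. \tag{2}
$$

### 4.1 Relevance and Covering

**Definition 5** (Relevance). Relevance is the least reflexive and transitive relation on literals such that $L'$ is relevant to $L$ whenever $L'$ is in the body of a rule with head $L$, and whenever $\neg L'$ is relevant to $\neg L$.

This is the second of the two equivalent forms given with PG Definition 10, and it is due to Son and Tu (2006). Every literal whose membership in $X$ is tested in (1) is relevant to $L$. These literals are $L$ itself, those in $C$ for a rule $a:C\to L$, and those in $\neg C$ for a rule $a:C\to\neg L$.

Let $C_I$ consist of the non-unit clauses of $I$ and the pairs $\{p,\neg p\}$ such that neither $p$ nor $\neg p$ is a unit clause of $I$. Let $C_I(L)$ consist of the clauses of $C_I$ whose literals are all relevant to $L$.

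**Definition 6** (Covering; PG Definitions 13 and 14). A merge $m$ *covers* $L$ if, for every $t\in m$, the closure $t^*$ meets every clause of $C_I(L)$. A valid translation is *covering* if each precondition and goal literal $L$ has a merge for $L$ that covers it.

### 4.2 Completeness by Regression

The proof rests on two lemmas. The first involves the actions but not the initial situation.

**Lemma 7** (Regression). *For each action sequence $\pi$ and literal $L$, there is a set $\Gamma(\pi,L)$ of clauses, all of whose literals are relevant to $L$, such that for every set of literals $X$,*

$$L\in\pi(X)\quad\text{iff}\quad X\text{ meets every clause of }\Gamma(\pi,L).$$

The clauses come from substituting (1) into itself and distributing. There may be exponentially many, but the translation never computes them. The second lemma involves the initial situation but no action sequence.

**Lemma 8** (Subsumption). *Let $I$ be in PI form, let $m$ cover $L$, and let $c$ be a clause whose literals are all relevant to $L$. If $I\models c$, then $t^*$ meets $c$ for every $t\in m$.*

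If $m$ covers $L$, the two lemmas give

$$
\begin{aligned}
&L\in\pi(s)\text{ for every possible initial state }s\\
\Longrightarrow\quad& I\text{ entails every clause of }\Gamma(\pi,L)&&\text{(Lemma 7)}\\
\Longrightarrow\quad& t^*\text{ meets every clause of }\Gamma(\pi,L),\text{ for all }t\in m&&\text{(Lemma 8)}\\
\Longrightarrow\quad& L\in\pi(t^*)\text{ for all }t\in m&&\text{(Lemma 7).}
\end{aligned}\tag{3}
$$

The last line is what the merge action needs in order to derive $KL$.

**Theorem 9** (Completeness). *If $P$ is consistent and $I$ is in PI form, every covering translation of $P$ is complete.*

**Example.** Let $I=\{p\vee q,\ \neg p\vee\neg r,\ q\vee\neg r\}$ and $G=\{g\}$, with rules

$$a:p\to g,\qquad b:q\to g,\qquad d:r\to\neg g .$$

The literals relevant to $g$ are $g,p,q,\neg r$, so $C_I(g)=\{p\vee q,\ q\vee\neg r\}$. The merge $\{\{p\},\{q\}\}$ covers $g$, as its closures are $\{p,\neg r\}$ and $\{q\}$. Regressing $g$ through $\pi=a,d,b$ gives in turn $q\vee g$, then $q\vee(g\wedge\neg r)$, and then $q\vee((p\vee g)\wedge\neg r)$. Thus

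$$\Gamma(\pi,g)=\{p\vee q\vee g,\ \ q\vee\neg r\}.$$

Each of these clauses includes a clause of $I$, so $\pi$ is conformant. For the same reason both closures meet them, so $\pi$ followed by the merge solves the translation.

Tautologies must be kept in $\Gamma$. With no initial knowledge and just the rules $a:p\to g$ and $b:\neg p\to g$, the sequence $a,b$ gives the clause $p\vee\neg p\vee g$. Every state meets this clause, but the closure of the empty tag does not. This explains the pairs $\{p,\neg p\}$ in $C_I$.

### 4.3 Width and the Translation $K_i$

For a set of clauses $\mathcal C$, let $\mathrm{cov}(\mathcal C)$ be the collection of minimal sets of literals that are consistent with $I$ and meet every clause of $\mathcal C$. Let $C_I^*(L)$ be $C_I(L)$ together with the pairs $\{p,\neg p\}$ for the fluents $p$ occurring in it.

**Definition 10** (Width; PG Definitions 19 and 20). The width $w(L)$ is the least size of a set $\mathcal C\subseteq C_I^*(L)$ such that $\mathrm{cov}(\mathcal C)$ covers $L$. The width $w(P)$ is the maximum of $w(L)$ over the precondition and goal literals.

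**Definition 11** (Translation $K_i$; PG Definition 23). For each precondition and goal literal $L$, the translation $K_i(P)$ has one merge $\mathrm{cov}(\mathcal C)$ for $L$ that covers $L$, with $\mathcal C\subseteq C_I^*(L)$ and $|\mathcal C|\le i$, if such a merge exists. Otherwise it has the merges $\mathrm{cov}(\mathcal C)$ for all $\mathcal C\subseteq C_I^*(L)$ with $|\mathcal C|=i$. Its tags are $\emptyset$ and the tags in these merges.

When $C_I(L)$ is empty, the merge is $\{\emptyset\}$, and PG leave it out. This makes no difference below, since its action derives $KL$ only when $KL$ is already true.

**Theorem 12** (Properties of $K_i$). *Fix $i\ge0$, and let $P$ be consistent with $I$ in PI form. Then $K_i(P)$ is sound and can be computed in time polynomial in the size of $P$. If $w(P)\le i$, it is covering and complete.*

## 5. Related Work

The translation, the covering condition, the notion of width, and the statements of Theorems 4, 9 and 12 are due to Palacios and Geffner (2007, 2009). Parts of our argument also have counterparts in PG. Proposition 3 applies their correspondence with the 0-approximation (PG Proposition 3) to each tag. Our soundness proof joins PG Lemmas A.4 and A.5 into one invariant, and the counting for Theorem 12 is essentially theirs. The use of (2) in Lemma 8 occurs inside their construction of critical states (PG Theorem A.10).

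The difference lies in what subsumption is applied to. PG apply it to an auxiliary clause, formed by choosing one literal from every possible initial state, in order to prove by contradiction that a critical state exists. They must then relate the execution from that state to the execution under the tag (PG Lemma A.11). We apply it directly to the clauses that express the success of the plan, and these describe both executions at once. In addition, we use only the monotone formula (1), so the mutex analysis of the translation in PG Appendix B is not needed.

Regression through conditional effects is a standard tool (Reiter, 1991; Rintanen, 2008), and Tuan, Baral, and Son (2006) study regression under the 0-approximation. The closest use of it that we know is by Brafman and Shani (2014, 2016), who track beliefs by regressing queries to the initial situation and observe that only relevant variables need appear. Treating a fluent and its negation as independent variables is the dual-rail encoding of circuit simulation (Bryant et al., 1987), and a similar device appears in planning compilations (Nebel, 2000). Our step is to combine the two, so that a single regressed formula is exact for states and for tags.

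Son and Tu (2006) use relevance to find sets of partial states over which the 0-approximation is complete. Bonet and Geffner (2014) obtain tractable belief tracking, also for non-deterministic actions, under a different width that counts variables. Critical states remain of interest in their own right for planners that sample initial states (Albore, Ramírez, & Geffner, 2011; Grastien & Scala, 2018).

## 6. Summary

We have given a short proof that, for consistent deterministic conformant problems in PI form, covering translations are sound and complete, and bounded width yields such a translation in polynomial time. Soundness comes from the monotonicity of progression. Completeness comes from writing progression as a set of relevant clauses: when the initial situation entails these clauses, every covering tag satisfies them.

## Appendix A. Proofs

Statements keep their numbers from the body of the paper.

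**Proposition 3** (Dynamics).

*Proof.* An action $a\in O$ adds $KL/t$ through the support rule of some $a:C\to L$, which fires iff $C\subseteq X_t$. It deletes $KL/t$ through the cancellation rule of some $a:C\to\neg L$, which fires iff $X_t$ does not meet $\neg C$. The fluent is true afterwards iff it is added, or it was true and is not deleted. This is (1) for $X=X_t$. The other claims restate Definition 2. $\square$

**Theorem 4** (Soundness).

*Proof.* Fix a classical plan for the translation and a possible initial state $s$. We show by induction along the plan that the actions of $O$ done so far are executable from $s$, and that the state $u$ they reach satisfies

$$X_t\subseteq u\quad\text{for every tag }t\subseteq s.$$

Initially $X_t=t^*\subseteq s=u$. If the next action is $a\in O$, then $Pre(a)\subseteq X_\emptyset\subseteq u$, so $a$ is applicable in $u$, and $a(X_t)\subseteq a(u)$ by monotonicity. If it is a merge action $a_{m,L}$ that fires, validity gives a tag $t\in m$ with $t\subseteq s$. Then $L\in X_t\subseteq u$, and so $\neg L'\in u$ for every $L'$ mutex with $L$. Thus everything added to $X_\emptyset$ is in $u$. At the end of the plan, $G\subseteq X_\emptyset\subseteq u$. $\square$

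**Lemma 7** (Regression).

*Proof.* Regard each literal as a separate Boolean variable, true iff it belongs to $X$. Then (1) expresses $L\in a(X)$ by conjunctions and disjunctions, possibly empty, of variables relevant to $L$. Start with the variable $L$, and for each action of $\pi$, from last to first, replace every variable by its formula (1). The result expresses $L\in\pi(X)$ by conjunctions and disjunctions of variables that are relevant to $L$ by transitivity. Distribute disjunctions over conjunctions, and let $\Gamma(\pi,L)$ be the resulting set of clauses. $\square$

**Lemma 8** (Subsumption).

*Proof.* By (2), $c$ includes a clause $c'$ that is in $I$ or is a pair $\{p,\neg p\}$. If some literal of $c'$ is a unit clause of $I$, that literal is in $t^*$. Otherwise $c'\in C_I$. Its literals are relevant to $L$, so $c'\in C_I(L)$, and $t^*$ meets $c'$ because $m$ covers $L$. $\square$

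**Theorem 9** (Completeness).

*Proof.* Let $\pi$ be a conformant plan. Insert a block of all the merge actions, in any order, before each action of $\pi$ and at the end. Apply the effects of this sequence in the translation. We check that each precondition and goal holds when it is needed.

Throughout the block that follows a prefix $\rho$ of $\pi$, we have $\rho(t^*)\subseteq X_t$ for every tag $t$. Indeed, this holds initially, the actions of $O$ preserve it by monotonicity, and merges only add literals.

Let $L$ be a precondition of the action after this block, or a goal literal if $\rho=\pi$, and let $m$ be a merge for $L$ that covers it. Since $\pi$ is conformant, $L\in\rho(s)$ for every possible initial state $s$. By (3), $L\in\rho(t^*)\subseteq X_t$ for all $t\in m$. So $a_{m,L}$ fires, and $KL$ is true at the end of the block. $\square$

**Theorem 12** (Properties of $K_i$).

*Proof.* The tags are consistent with $I$ by definition. A possible initial state meets every clause of any $\mathcal C\subseteq C_I^*(L)$, so it includes a minimal set that does so, and this set is in $\mathrm{cov}(\mathcal C)$. Thus $K_i(P)$ is valid, and it is sound by Theorem 4. If $w(P)\le i$, Definitions 10 and 11 give each precondition and goal literal a merge that covers it, and Theorem 9 applies.

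For the running time, let $n=|F|$. Relevance, and hence each $C_I^*(L)$, is computable in polynomial time. Each of the at most $2n$ literals $L$ has at most $(|I|+n+1)^i$ sets $\mathcal C$ to consider. By minimality, a member of $\mathrm{cov}(\mathcal C)$ has at most $i$ literals, so it is among at most $(2n+1)^i$ candidates. A candidate $t$ is consistent with $I$ iff $I$ does not entail the clause $\neg t$, and $L'\in t^*$ iff $I$ entails the clause $\neg t\cup\{L'\}$. By (2), both tests are polynomial, and hence so are the construction of the merges and the test for covering. Finally, the translation has $2n|T|$ fluents, $2|T|$ rules for each rule of $P$, and one action for each pair in $M$. $\square$

## Appendix B. Conflicting Effects

Appendix A proves the theorems when adds prevail, and in particular under the assumption of PG that the translation has no conflicts. We show here that other conventions give the same results.

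Represent a state of the translation as a set $\sigma$ containing $f$, $\neg f$, or both, for each of its fluents $f$. Bodies, preconditions and goals are tested by inclusion in $\sigma$. A fluent that is only added or only deleted takes just that value, and an untouched fluent is unchanged. A fluent that is both added and deleted may end up as $f$, as $\neg f$, or as both. The last case is the semantics of PG Appendix B.

**Proposition B.1** (Conflicts). *Theorems 4, 9 and 12 hold, with the same hypotheses, however conflicts are resolved among these three outcomes.*

*Proof.* Let $X_t=\{L\mid KL/t\in\sigma\}$ and $Y_t=\{L\mid\neg KL/t\notin\sigma\}$. Then $Y_t\subseteq X_t$, and both sets start as $t^*$. The support rule of $a:C\to L$ fires iff $C\subseteq X_t$, and the cancellation rule of $a:C\to\neg L$ fires iff $Y_t$ does not meet $\neg C$. Define $a^-(X)$ to contain $L$ iff

$$\Big(L\in X\ \vee\bigvee_{a:\,C\to L}\big(C\subseteq X\big)\Big)\ \wedge\bigwedge_{a:\,C\to\neg L}\big(X\text{ meets }\neg C\big).$$

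The sets $X_t'$ and $Y_t'$ after an action $a\in O$ then satisfy

$$a^-(Y_t)\subseteq Y_t'\subseteq X_t'\subseteq a(X_t).$$

For the first inclusion, if $L\in a^-(Y_t)$, then no rule deletes $KL/t$, and either $\neg KL/t$ was absent or a support rule removes it. For the last, if $L\in X_t'$, then $KL/t$ was added, or it was present and not deleted.

Merge actions have no conflicts. They fire as in Proposition 3 and add their literals to both $X_\emptyset$ and $Y_\emptyset$. The proof of Theorem 4 needs only this and $X'_t\subseteq a(X_t)$.

The operator $a^-$ is monotone and is built by conjunction and disjunction from the same tests as (1). As $P$ is consistent, it also gives the successor of every reachable state in which $a$ is applicable. So the proofs of Lemma 7 and Theorem 9 apply with $a^-$ and $Y_t$ in place of $a$ and $X_t$. Theorem 12 follows as before. $\square$

We do not claim that conflicts never occur. That is a separate statement, made under a stronger consistency condition in PG Theorem B.6, and none of the results above depends on it.
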